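# Greedy Meta-Learning of Bandit Representations without Covariate Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy policies are attractive for meta-learning because no task pays for exploration. Existing guarantees assume that the arms are diverse in the ambient space, so that the arms do the exploring. We show that a shared representation can take over this role. We consider $T$ contextual bandit tasks that are linear in a common unknown $r$-dimensional representation, which may be nonlinear, and we make distributional assumptions only on the true latent factors. Our main result is that every bounded model of rank at most $r$ that predicts well on the arms it selects also predicts well on the arms it rejects. The constant is quasi-polynomial in $r$ and does not depend on the ambient space. For linear representations in dimension $d$, a greedy least squares policy that does not know $r$ then has training regret of order $\sqrt{TN_{\rm tr}(d+T)}$ over $N_{\rm tr}$ rounds. Its transfer regret over $N\le N_{\rm tr}$ rounds is of order $\sqrt N(1\vee\sqrt{d/T})$. Both rates hold up to that constant and logarithms, even on problems where the greedy policy run on each task separately has linear regret. The rank condition is sharp: the main inequality fails at rank $r+1$.

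## 1 Introduction

Meta-learning uses a collection of solved tasks to make the next one easier. For contextual linear bandits, Cella, Lounici and Pontil (2022) proposed to estimate a low-dimensional representation from the logs of $T$ tasks, freeze it, and run greedy least squares on the new task. The logs can also be produced greedily (Cella et al., 2023), so the whole procedure is free of exploration. The analysis rests on a symmetry condition and a balanced covariance condition for the $d$-dimensional arms. These make every greedy policy collect informative data in every direction. Sharing a representation then improves the rate, but it is not the reason that the greedy policy learns.

Those conditions exclude basic cases, such as a treatment and a control offered in each of $m$ discrete contexts. They also say little about nonlinear representations. In such problems a greedy learner can hold a self-confirming belief: it underestimates an arm, stops playing it, and never sees evidence of the mistake.

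In this paper we ask whether sharing a representation rules out such beliefs. We find that it does, for a reason that depends on the exact rank. A model needs all of its $r$ dimensions to explain the rewards that it sees. It has none left with which to make an arm look bad to every task. Some tasks therefore play the arm, and their rewards correct it for all the others.

**Contributions.** First, we prove that the error of any bounded rank-$r$ model on all arms is at most $\Gamma$ times its error on its own greedy choices (Theorem 2). For two arms and regular latent distributions, $\Gamma=r^{O(\log r)}$, and polynomially many tasks and contexts suffice. The result extends to more arms under a conditional diversity assumption in the latent space. Second, we deduce training and transfer regret bounds for a greedy, rank-agnostic policy with an arbitrary class of representations (Corollary 1). Third, we show that sharing is what makes the policy succeed, and that the main inequality fails at rank $r+1$ and for general menus of three arms (Proposition 1).

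**Literature Review.** For a single task, greedy policies have been analysed under covariate diversity, smoothing, or anti-concentration of the observed features (Kannan et al., 2018; Bastani et al., 2021; Oh et al., 2021; Kim and Oh, 2024). Slivkins et al. (2025) show that, for finite reward classes, greedy succeeds exactly when there is no *decoy*, meaning a model that agrees with the truth along its own suboptimal policy. Their bounds depend on a separation constant of the class. Theorem 2 is a quantitative no-decoy theorem for the continuous class of low-rank models. Li et al. (2026) and Wang et al. (2026) obtain implicit exploration from randomized training and from KL-regularized sampling, respectively.

Greedy multi-task methods assume Gaussian or symmetric ambient arms (Yang et al., 2021; Cella et al., 2022, 2023; Lin et al., 2024). Methods for other arm sets explore explicitly (Hu et al., 2021; Duong et al., 2024, 2026). The idea that diverse tasks can explore for one another appears in Xu et al. (2024), who use $\epsilon$-greedy actions and share policies between tasks. We use neither device.

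Our problem is also one of matrix completion with a pattern that depends on the entries. Guarantees there use positive observation probabilities (Bhattacharya and Chatterjee, 2022) or fully observed blocks (Agarwal et al., 2023; Liu et al., 2024). Such blocks can require a matrix of size exponential in $r$. For example, Liu et al. verify their conditions for $n\times n$ matrices with Gaussian factors when $r\le\frac12\log n$. We replace blocks by a random walk on the observed entries, along which the excess dimension of the model is halved at each step.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_L$ for the orthogonal projection onto $L$, and $[T]=\{1,\dots,T\}$. Throughout, $r,K,\Lambda\ge2$ and $Q=\Lambda rK$, where $K$ is the number of arms and $\Lambda$ is a regularity parameter defined below. The symbol $\mathrm{poly}$ denotes a quantity at most $Q^c$, for an absolute constant $c$ that may change between occurrences.

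## 2 Problem Setting

### 2.1 Contextual Bandits with a Shared Representation

Arms belong to an arbitrary measurable space $\mathcal X$. At each round, each task $t$ receives an independent decision set $D=(x_1,\dots,x_K)$ drawn from an unknown law $p$. It picks one arm $x$ and observes
$$y=f^*(t,x)+\eta,\qquad f^*(t,x)=\langle\alpha_t,\phi(x)\rangle .$$
The vectors $\alpha_t$ and $\phi(x)$ are unknown and lie in the unit ball of $\mathbb R^r$. We write $z_k=\phi(x_k)$. In the *linear case*, $\mathcal X$ is a bounded subset of $\mathbb R^d$ and $\phi(x)=B^\top x$.

Fix $\delta\in(0,1)$ and let $m_0=Q^{c_0}\log(2/\delta)$, where $c_0$ is a large absolute constant.

**Definition 1.** A law on a Euclidean space is *$\Lambda$-spread* if, for every linear subspace $V$ of codimension $\kappa\ge1$ and every $s>0$, it gives mass at most $(\Lambda s)^\kappa$ to $\{v:\mathrm{dist}(v,V)\le s\}$. A law is *generic* if it is $\Lambda$-spread, or is the empirical measure of at least $m_0$ independent draws from a $\Lambda$-spread law.

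**Assumption 1 (Tasks).** We have $T\ge m_0$. The vectors $\alpha_1,\dots,\alpha_T$ are i.i.d. from a $\Lambda$-spread law. The projection of this law on every two-dimensional subspace has density at least $1/\Lambda$ on the centred disc of radius $1/\Lambda$.

**Assumption 2 (Latent arms).** Each $z_k$ has a generic law, and one of the following holds.

(a) $K=2$, and the law of $(z_1,z_2)$ on $\mathbb R^{2r}$ is generic.

(b) For every unit vector $u$ and every $k\in[K]$,
$$\mathbb P\big(\langle u,z_j\rangle\ge\tfrac1\Lambda\ \ \forall j\big)\ge\tfrac1\Lambda,\qquad 
\mathbb P\big(\langle u,z_j\rangle\ge\tfrac1\Lambda\ \ \forall j\ne k\ \big|\ x_k\big)\ge\tfrac1\Lambda\quad\text{a.s.}$$

**Assumption 3 (Noise).** Given the past, the decision set and the chosen arm, $\eta$ is centred and $\sigma$-subGaussian, where $\sigma\ge1$ is known. Observations within a round are ordered by task.

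Case (a) is only a general position condition. The latent arms may be dependent, need not be symmetric, and may all lie in one orthant.

An isotropic log-concave density on $\mathbb R^\kappa$ is at most $2^{8\kappa}\kappa^{\kappa/2}$. For $\kappa=2$ it is bounded below by an absolute constant on the disc of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Hence the uniform law on the unit ball meets the conditions of Assumption 1 with $\Lambda=O(\sqrt r)$, and a product of two such laws is $O(\sqrt r)$-spread. Independent arms with this latent law satisfy (b) with $\Lambda=O(\sqrt r+4^K)$.

**Example 1.** There are $m$ equally likely contexts and $d=2m$. In context $c$ the two arms are the basis vectors $e_{c,1}$ and $e_{c,2}$. The rows of $B$ and the task vectors are drawn once, independently and uniformly from the unit ball. Assumptions 1 and 2(a) hold when $m,T\ge r^{O(1)}\log(2/\delta)$.

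### 2.2 Meta-Learning from Greedy Logs

The $T$ training tasks run simultaneously for $N_{\rm tr}$ rounds. Their total expected pseudo-regret is denoted by $R_{\rm tr}$. A representation is then frozen and used for $N$ rounds on a new task, whose vector $\alpha_{T+1}$ is an arbitrary point of the unit ball. The expected pseudo-regret on that task is the transfer regret $R(T,N)$.

Appendix A defines an event $\Omega$, of probability at least $1-\delta$, that concerns only the draws in Assumptions 1 and 2. Our guarantees hold for every instance in $\Omega$, and expectations are taken with the instance fixed.

A *model* is a function $f:[T]\times\mathcal X\to[-1,1]$. Its *rank* is the dimension of the span of the functions $f(t,\cdot)$. We attach to each decision set an independent uniform ordering of its positions. We let $x_f(t,D)$ be the maximizer of $f(t,\cdot)$ over $D$, with ties broken by this ordering.

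Put $\Delta=f-f^*$ and let $t$ be uniform on $[T]$. The *on-policy error* and the *full error* of $f$ are
$$e(f)=\mathbb E\,|\Delta(t,x_f(t,D))|,\qquad \bar e(f)=\mathbb E\sum_{k=1}^K|\Delta(t,x_k)| .$$
One greedy round under $f$ has expected regret at most $\bar e(f)$ per task, on average over the tasks. However, the data from that round only measure the on-policy error.

## 3 A Greedy Policy

Let $\Phi_j$ be a class of maps $\mathcal X\to\mathbb R^j$ for each $j\ge1$, with $\phi\in\Phi_r$. Let $\mathcal F_j$ consist of the models $(t,x)\mapsto\langle a_t,\psi(x)\rangle$ with $\psi\in\Phi_j$. Let $H_j\ge T$ be a nondecreasing upper bound on the logarithm of the sup-norm covering number of $\mathcal F_j$ at scale $1/(TN_{\rm tr})$. Set
$$h_j=H_j+2\log(2jTN_{\rm tr}).$$
We extract a representation from a model by the barycentric spanner construction of Awerbuch and Kleinberg (2008).

**Lemma 1.** A model of rank $s$ can be written as $f(t,x)=\langle a_t,\psi(x)\rangle$, where $\psi=(f(t_1,\cdot),\dots,f(t_s,\cdot))$ and $a_t,\psi(x)\in[-1,1]^s$.

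*Proof.* Choose $t_1,\dots,t_s$ to maximize the absolute determinant of the functions $f(t_i,\cdot)$ in a fixed basis of the span. Cramer's rule bounds the coefficients. ∎

When $s\le r$, the analysis pads these vectors with zeros. Thus $a_t,\psi(x)\in\mathbb R^r$ have norm at most $\sqrt r$.

In the linear case, the same construction writes every arm as a combination of at most $d$ fixed points of the closure of $\mathcal X$, with coefficients in $[-1,1]$. A model in $\mathcal F_j$ is then determined by $j(d+T)$ numbers in $[-1,1]$. A grid on these numbers gives
$$h_j=O\big(j(d+T)\log(jdTN_{\rm tr})\big).\tag{1}$$

Let $\mathcal L_n(f)$ be the sum of squared residuals of $f$ over the first $n$ rounds of all training tasks.

> **Algorithm 1 (Greedy training and transfer).**
> 1. For $n=1,\dots,N_{\rm tr}$, find $j$ and $f_n\in\mathcal F_j$ that minimize $\mathcal L_{n-1}(f)+14\sigma^2(h_1+\dots+h_j)$ to within $1$. Each task $t$ plays $x_{f_n}(t,D_{t,n})$.
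> 2. Draw $n$ uniformly from $[N_{\rm tr}]$ and freeze the map $\psi$ that Lemma 1 extracts from $f_n$.
> 3. At each round of the new task, let $\hat a$ be a least squares fit of its past rewards on $\psi$. Play an arm maximizing $\langle\hat a,\psi(x)\rangle$.

The algorithm has no warm start, bonus or forced sampling. It knows neither $r$ nor $\Lambda$.

### 3.1 Bounding the Transfer Regret

We first reduce the transfer regret to the full error of the frozen model.

**Theorem 1.** Let Assumptions 1–3 hold. On $\Omega$, if Step 3 uses the representation extracted from a model $f$ of rank at most $r$, then its expected regret is at most $\mathrm{poly}\cdot\big(\sigma\sqrt N+N\bar e(f)\big)$.

*Proof.* Lemma 3(i) in Appendix A gives $S:=\mathbb E_t\,\alpha_t\alpha_t^\top\succeq I/(32\Lambda^2)$. With a union bound over the arms, it also gives
$$\mathbb P\Big(\min_k|\langle y,z_k\rangle|\ge\frac{\|y\|}{4Q}\Big)\ge\frac12\qquad\text{for all }y\in\mathbb R^r.\tag{2}$$
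Put $J=S^{-1}\mathbb E_t\,\alpha_ta_t^\top$, so that $\|J\|\le\mathrm{poly}$. Since $J\psi(x)-\phi(x)=S^{-1}\mathbb E_t\,\alpha_t\Delta(t,x)$,
$$b:=\mathbb E\sum_k\|J\psi(x_k)-z_k\|\le\mathrm{poly}\cdot\bar e(f).$$
If $b>1/(32Q)$, the trivial bound $2N$ suffices. Otherwise, (2) and Markov's inequality show that, for each $y$,
$$\mathbb P\Big(\min_k|\langle J^\top y,\psi(x_k)\rangle|\ge\frac{\|y\|}{8Q}\Big)\ge\frac14 .$$
So $J$ is invertible. Moreover, under any selection rule, the chosen feature $\psi_s$ of round $s$ has conditional second moment at least $\lambda I$, where $\lambda=1/\mathrm{poly}$.

Let $V_n=\sum_{s\le n}\psi_s\psi_s^\top$. Chebyshev's inequality in the Frobenius norm shows that $V_n\succeq n\lambda I/2$, except with probability $4r^2/(n\lambda^2)$. The mean reward of $x$ differs from $\langle a^*,\psi(x)\rangle$, where $a^*=J^\top\alpha_{T+1}$, by a term $g(x)$ with $|g(x)|\le\|J\psi(x)-\phi(x)\|$. Write $g_s$ for its value at round $s$. When $V_n\succeq n\lambda I/2$,
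$$\|\hat a-a^*\|\le\frac2{n\lambda}\Big(\Big\|\sum_{s\le n}\psi_s\eta_s\Big\|+\sqrt r\sum_{s\le n}|g_s|\Big).$$
The right side has expectation at most $\mathrm{poly}\cdot(\sigma/\sqrt n+b)$. The regret of the next round is at most $2\sqrt r\,\|\hat a-a^*\|+\sum_k|g(x_k)|$, and it never exceeds $2$. Summing over $n$ proves the claim. ∎

## 4 Learning the Representation

The next lemma controls the rank and the on-policy error, and uses no assumption on the distribution of tasks or arms. It combines rank penalization (Bunea et al., 2011) with the coverability potential of Xie et al. (2023).

**Lemma 2.** Under Assumption 3, with probability at least $1-1/(TN_{\rm tr})$, every $f_n$ has rank at most $r$ and
$$\sum_{n=1}^{N_{\rm tr}}e(f_n)\le2K+11\sigma\sqrt{rKN_{\rm tr}h_r\log(eN_{\rm tr})/T}.$$

*Proof.* Let
$$S_n(f)=\sum_{s\le n}\sum_{t}\mathbb E_D\big[\Delta(t,x_{f_s}(t,D))^2\big].$$
One observation adds $\Delta^2-2\Delta\eta$ to $\mathcal L_n(f)-\mathcal L_n(f^*)$. Take $\lambda=1/(4\sigma^2)$. Since $|\Delta|\le2$, we have, conditionally on the past,
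$$\mathbb Ee^{-\lambda(\Delta^2-2\Delta\eta)}\le\mathbb Ee^{-\lambda\Delta^2/2}\le e^{-\lambda\mathbb E\Delta^2/4}.$$
By Ville's inequality, for a fixed $f$ and with probability $1-\delta'$,
$$S_n(f)\le4\big(\mathcal L_n(f)-\mathcal L_n(f^*)\big)+16\sigma^2\log(1/\delta')\quad\text{for all }n.$$
Apply this to a cover of $\mathcal F_j$, with $\delta'=e^{-H_j}/(4j^2TN_{\rm tr})$. Passing from the cover to $\mathcal F_j$ changes $S_n$ by at most $4$ and $\mathcal L_n$ by at most $4+2\max|\eta|$. Also $\max|\eta|\le\sigma\sqrt{2h_1}$, except with probability $1/(2TN_{\rm tr})$. With the stated probability, therefore,
$$0\le S_n(f)\le4\big(\mathcal L_n(f)-\mathcal L_n(f^*)\big)+48\sigma^2h_j\qquad\forall n,\ \forall j,\ \forall f\in\mathcal F_j.\tag{3}$$

If $j>r$, then (3) shows that the objective of $(j,f)$ exceeds that of $(r,f^*)$ by at least $2\sigma^2h_j>1$. So the selected $j$ is at most $r$. Comparing objectives again gives $S_{n-1}(f_n)\le108r\sigma^2h_r$.

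Give the triples $(t,D,k)$ the product of the uniform law, the law of $D$, and counting measure. Its total mass is $K$. Let $c_n(t,D,k)$ indicate that $f_n$ picks position $k$, let $C_n=\sum_{s<n}c_s$, and let $\Delta_n=(f_n-f^*)(t,x_k)$. Then
$$e(f_n)=\int c_n|\Delta_n|,\qquad\int C_n\Delta_n^2=S_{n-1}(f_n)/T.$$
For each triple, at most one $n$ has $c_n=1$ and $C_n=0$. These terms contribute at most $2K$ to $\sum_ne(f_n)$. For the others, apply the Cauchy–Schwarz inequality and the pointwise bound $\sum_{n:C_n>0}c_n/C_n\le\log(eN_{\rm tr})$. ∎

### 4.1 Controlling the Error on Unplayed Arms

We now state the main result. Its proof is in the appendix.

**Theorem 2 (Self-correction).** Let Assumptions 1 and 2 hold. On $\Omega$, every model $f$ of rank at most $r$ satisfies
$$\bar e(f)\le\Gamma\,e(f),\qquad\Gamma=(\Lambda rK)^{c\log r},$$
where $c$ is an absolute constant.

**Result Discussion.** The inequality holds simultaneously for all bounded models of rank at most $r$. Their factors need not be regular, close to the true ones, or independent of them. The observation pattern is chosen by the model, and apart from ties every propensity given $(t,D)$ is zero or one. In Example 1, $\Gamma=r^{O(\log r)}$, however large $m$ and $T$ are and however small the reward gaps are.

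### 4.2 Meta-Learning without Exploration

**Corollary 1.** Let Assumptions 1–3 hold. On $\Omega$, with $\Gamma'=Q^{O(\log r)}$, Algorithm 1 satisfies
$$R_{\rm tr}\le\Gamma'\sigma\sqrt{TN_{\rm tr}h_r\log(eN_{\rm tr})},$$
$$R(T,N)\le\mathrm{poly}\cdot\sigma\sqrt N+\Gamma'\sigma N\sqrt{\frac{h_r\log(eN_{\rm tr})}{TN_{\rm tr}}}.$$
In the linear case with $N\le N_{\rm tr}$, up to logarithmic factors,
$$R_{\rm tr}\lesssim\Gamma'\sigma\sqrt{TN_{\rm tr}(d+T)},\qquad R(T,N)\lesssim\Gamma'\sigma\sqrt N\Big(1\vee\sqrt{d/T}\Big).$$

**Result Discussion.** The dependence on $d$, $T$ and the horizons is the one that Cella et al. (2022, 2023) obtain under ambient diversity. The condition $N_{\rm tr}\gtrsim d+T$ of Cella et al. (2022) is not needed. For finite classes of nonlinear representations, $d$ is replaced by $\max_{j\le r}\log|\Phi_j|$, and no eluder dimension appears. In exchange, we need bounded mean rewards and anti-concentration in the latent space, and our dependence on $r$ is worse. Step 1 is a nonconvex regression, for which we claim no efficient algorithm.

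*Proof.* The expected regret of training round $n$, given the past, is at most $T\bar e(f_n)$. On the event of Lemma 2, Theorem 2 gives $\sum_n\bar e(f_n)\le\Gamma\sum_ne(f_n)$. This proves the first bound. Averaging Theorem 1 over the index drawn in Step 2 proves the second. Since $h_r\ge T$, the term $2K$ and the failure event of Lemma 2 are absorbed. The linear case follows from (1). ∎

The following examples show which parts of the setting are needed.

**Proposition 1.**

1. In Example 1 with standard Gaussian noise, greedy minimum-norm least squares run separately on each task has regret at least $c\,\bar g\,T(N_{\rm tr}-m)$. Here $c>0$ is absolute and $\bar g$ is the average reward gap over tasks and contexts.
2. In Example 1 there is almost surely a model of rank at most $r+1$ with $e(f)=0$ that never plays a second arm.
3. In the version of Example 1 with three arms per context, there is almost surely a model of rank at most $r$ with $e(f)=0$ that never plays a third arm.

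*Proof.* (1) This is the classical failure of the greedy rule. The estimates are sample means, with value $0$ for unplayed arms. Fix a task and a context, and generate the reward sequences of both arms in advance. With probability at least $\mathbb P(\mathcal N(0,1)<-4)$, the first reward of the better arm is below $-3$. Independently, with probability at least $1-\sum_{n\ge1}e^{-2n}>5/6$, all running means of the worse arm exceed $-3$. On both events the better arm is played at most once. Sum over tasks and contexts.

(2) Take $a_t=(\alpha_t,1)$, $\psi(e_{c,1})=(\phi(e_{c,1}),0)$ and $\psi(e_{c,2})=(0,-1)$.

(3) Keep the true factors, but give each third arm the midpoint of the features of the other two arms in its context. ∎

The models in parts 2 and 3 fit their own logs exactly as well as $f^*$ does. Without noise they remain least squares solutions forever. In particular, a rank bound of the form $Cr$, such as Cella et al. (2022) give for the trace norm estimator, would not suffice for Theorem 2.

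## 5 Conclusions

A representation shared by diverse tasks can turn the linear regret of the greedy policy into square-root regret, with no diversity condition on the observed features. The reason is that a model of the correct rank cannot be right about the arms it plays and wrong about the rest. Two questions remain open. One is whether $\Gamma$ can be made polynomial in $r$. The other is whether a polynomial-time estimator can replace Step 1.

# Appendix

The proof of Theorem 2 has four parts.

- Appendix A defines the event $\Omega$.
- Appendix B shows that, for almost every task, the model's factors match the true ones on that task and its chosen arms, up to a change of basis.
- Appendix C uses greediness to show that these changes of basis agree.
- Appendix D extends the conclusion to all arms and all tasks.

We fix
$$\theta=Q^{-16},\quad\gamma=\frac{\theta^2}{4Q},\quad n=\Big\lceil\frac{2rK}\gamma\Big\rceil,\quad\omega=\frac\gamma{\Lambda n^3},\quad F=\frac{5r^2}\omega,\quad\tau=\frac\gamma{2r\Lambda}.$$
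All of these numbers and their inverses are at most $\mathrm{poly}$. Note that $Q\ge8$ and $\Lambda,r,K\le Q/4$. Let $\mu$ be the uniform law on tasks, and let $\nu$ be the average of the laws of $x_1,\dots,x_K$. We use the same letters for the induced laws of $\alpha_t$ and $\phi(x)$.

## A Regularity of the Latent Factors

Let $P:\mathbb R^{2r}\to\mathbb R^r$ keep the first $r$ coordinates. Take a subspace $L\subseteq\mathbb R^{2r}$ of dimension $r+j$, where $0\le j\le r$, and vectors $y_1,\dots,y_n\in\mathbb R^{2r}$. Put $\kappa=\lfloor j/2\rfloor+1$ and $L_I=L\cap\{y_i:i\in I\}^\perp$. Define
$$\mathcal B(L,y_1,\dots,y_n)=\bigcup_I\{v\in\mathbb R^r:\mathrm{dist}(v,PL_I)\le\omega\}.$$
The union is over the sets $I\subseteq[n]$ of size $j+\kappa$ for which the vectors $\Pi_Ly_i$, $i\in I$, are linearly independent.

**Lemma 3.** There is an event $\Omega$ of probability at least $1-\delta$ on which the following hold.

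(i) Every slab $\{v:|\langle u,v\rangle|\le s\}$ with $\|u\|\ge1$ has mass at most $\Lambda s+\gamma$. This holds under $\mu$, under the law of each $z_k$, and in case (a) under the law of $(z_1,z_2)$.

(ii) Every set $\mathcal B(L,y_1,\dots,y_n)$ has mass at most $2\gamma$ under $\mu$ and under $\nu$.

(iii) Let $W$ be an intersection of two half-spaces whose normals lie in a two-dimensional subspace $E$. Suppose that $W$ contains a disc of $E$ of radius $w$ that lies within distance $1/\Lambda$ of the origin. Then $\mu(W)\ge\pi w^2/\Lambda-\gamma$.

*Proof.* For the underlying $\Lambda$-spread laws, (i) and (iii) hold without the term $\gamma$. Each $L_I$ has dimension $r-\kappa$, and $j+\kappa\le3\kappa$. So these laws give $\mathcal B$ mass at most $(n^3\Lambda\omega)^\kappa\le\gamma$.

Let $\Omega$ be the event that all the empirical measures in Assumptions 1 and 2 are within $\gamma$ of their underlying laws on all these sets. By the Vapnik–Chervonenkis inequality and the choice of $m_0$, it suffices to bound the VC dimensions by $\mathrm{poly}$. For intersections of two half-spaces the dimension is $O(r)$.

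For the sets $\mathcal B$ with a given $j$, we use Goldberg and Jerrum (1995, Theorem 2.2). It states that a class with $q$ real parameters, defined by a Boolean formula in $s$ polynomial equalities or inequalities of degree at most $g$, has VC dimension at most $2q\log_2(8egs)$.

Describe $L$ by $r-j$ linear equations, so that $q=O(nr)$. Then $L_I=\ker A$, where the rows of $A$ are these equations and the $y_i$, $i\in I$. The independence condition is $\det(AA^\top)\ne0$. Under it, $PL_I$ is spanned by the $2r$ columns of
$$\det(AA^\top)\,P\big(I_{2r}-A^\top(AA^\top)^{-1}A\big),$$
whose entries are polynomials of degree $O(r)$. Finally, $\mathrm{dist}(v,PL_I)\le\omega$ if and only if some subset $C$ of these columns has Gram determinant $G(C)>0$ and $G(C,v)\le\omega^2G(C)$. Thus $s\le n^{2r}2^{O(r)}$ and $g=O(r^2)$, and the VC dimension is $O(nr^2\log n)$. ∎

From now on we work on $\Omega$. Fix a model $f$ of rank at most $r$, factored as in Lemma 1, and a number $\varepsilon>e(f)$. We will prove that $\bar e(f)\le Q^{O(\log r)}\varepsilon$. Put
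$$\ell=\lfloor\log_2r\rfloor+2,\qquad\varepsilon_i=F^i\varepsilon/\gamma,\qquad\varepsilon_*=2\varepsilon_\ell/\tau=Q^{O(\log r)}\varepsilon .$$
Since $\bar e(f)\le2K$, the claim is trivial unless
$$\varepsilon_*\le Q^{-c_1},\tag{4}$$
where $c_1$ is an absolute constant as large as we wish. We assume (4).

## B Local Frames

Attach to each task and each arm a vector in $\mathbb R^{2r}$:
$$\xi(t)=(\alpha_t,a_t),\qquad\xi(x)=(\phi(x),-\psi(x)).$$
These vectors have norm at most $r$, and $\langle\xi(t),\xi(x)\rangle=-\Delta(t,x)$. So a task is nearly orthogonal to most arms that it plays.

The next lemma is the key step. Suppose that a vector lies near a subspace of dimension $r+j$, and that its latent part is not exceptional. Then the sample vectors nearly orthogonal to it lie near a subspace of dimension $r+\lfloor j/2\rfloor$.

**Lemma 4 (Halving).** Let $\dim L=r+j$ with $0\le j\le r$, and let $0<\beta\le1/F$. Let $y,y_1,\dots,y_n$ have norm at most $r$. Choose, by a fixed rule, a set
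$$I\subseteq\{i:|\langle y,y_i\rangle|\le\beta\}\quad\text{maximizing}\quad\frac{\mathrm{vol}(\Pi_Ly_i:i\in I)}{(F\beta)^{|I|}},$$
where $\mathrm{vol}$ is the $|I|$-dimensional volume of the parallelepiped and the empty set has score $1$. Put $U=L^\perp+\mathrm{span}(y_i:i\in I)$.

(i) If $\mathrm{dist}(y,L)\le\beta$ and $Py\notin\mathcal B(L,y_1,\dots,y_n)$, then $\dim U\le r+\lfloor j/2\rfloor$.

(ii) If $y$ and $L$ are fixed and $y_1,\dots,y_{n+1}$ are i.i.d., then
$$\mathbb P\big(|\langle y,y_{n+1}\rangle|\le\beta,\ \mathrm{dist}(y_{n+1},U)>F\beta\big)\le2r/n.$$

*Proof.* Write $\bar y_i=\Pi_Ly_i$. The maximal score is positive, so the vectors $\bar y_i$, $i\in I$, are independent. Deleting an element cannot increase the score. Hence each of these vectors is at distance at least $F\beta$ from the span of the others.

(i) We have $\dim U=r-j+|I|$. If the conclusion fails, then $I$ has a subset $I'$ of size $j+\kappa\le2r$. The dual basis of $(\bar y_i)_{i\in I'}$ in their span has norms at most $1/(F\beta)$. For $i\in I'$,
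$$|\langle\Pi_Ly,\bar y_i\rangle|=|\langle\Pi_Ly,y_i\rangle|\le\beta+r\beta\le2r\beta.$$
So the projection of $\Pi_Ly$ on that span has norm at most $4r^2/F$. It follows that $\mathrm{dist}(y,L_{I'})\le\beta+4r^2/F\le\omega$. Then $Py\in\mathcal B$, a contradiction.

(ii) We use a leave-one-out argument, as in Gärtner and Welzl (2001). Call $i\in[n+1]$ uncovered if the event in (ii) holds for $y_i$ when $U$ is built from the other $n$ vectors. Adding an uncovered $i$ to the maximizer for those vectors strictly increases its score. So $i$ belongs to every maximizer for all $n+1$ vectors. A maximizer has at most $2r$ elements, and each index has the same probability of being uncovered. ∎

A *frame* is an invertible $r\times r$ matrix $M$ with $\|M\|,\|M^{-1}\|\le1/\tau$. An arm $x$ is *aligned* with $M$ if $\|M^\top\psi(x)-\phi(x)\|\le\varepsilon_*$. We will use the identity
$$\Delta(t,x)=\langle a_t-M\alpha_t,\psi(x)\rangle+\langle\alpha_t,M^\top\psi(x)-\phi(x)\rangle.\tag{5}$$

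**Lemma 5.** All tasks outside a set of $\mu$-mass at most $3\theta$ are *typical*, in the following sense. We have $\|\alpha_t\|\ge\theta/\Lambda$, and there is a frame $M_t$ such that
$$\|a_t-M_t\alpha_t\|\le\varepsilon_*,\qquad\mathbb P_D\big(x_f(t,D)\text{ is aligned with }M_t\big)\ge1-\theta.$$

*Proof.* **The walk.** The pair $(t,x_f(t,D))$ has a density $q\le K$ with respect to $\mu\otimes\nu$. Let $v_0,\dots,v_{\ell+1}$ be the Markov chain that alternates between tasks and arms, in which every consecutive pair has this law and $v_\ell$ is a task. Call $\mu$ and $\nu$ the base measures of the two sides.

From a task, the transition has density at most $K$ with respect to $\nu$. From an arm $x$, it has density at most $K/\bar q(x)$ with respect to $\mu$, where $\bar q(x)=\int q(t,x)\,d\mu(t)$. The arm has law $\bar q\,\nu$, so this bound has mean at most $K$. We obtain the following fact.

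> (∗) Let $\mathcal A$ be a set determined by $v_0,\dots,v_i$ and by randomness independent of the chain. If its expected base measure given $v_0,\dots,v_i$ is always at most $b$, then $\mathbb P(v_{i+1}\in\mathcal A)\le Kb$.

**Halving along the walk.** Put $j_i=\lfloor r/2^i\rfloor$. We construct subspaces $L_i$ of dimension $r+j_i$, each determined by $v_0,\dots,v_i$ and auxiliary samples. Let $E_i$ be the event $\mathrm{dist}(\xi(v_{i+1}),L_i)\le\varepsilon_i$. Start with $L_0=\mathbb R^{2r}$, so that $E_0$ always holds.

Given $L_i$ with $i<\ell$, draw $n$ fresh points from the base measure on the side of $v_{i+2}$. Let $y_1,\dots,y_n$ be their vectors. Form $U$ as in Lemma 4, with $L=L_i$, $y=\xi(v_{i+1})$ and $\beta=\varepsilon_i$. If $\dim U\le r+j_{i+1}$, extend $U$ to a subspace $L_{i+1}$ of that dimension. Otherwise extend $L_i^\perp$.

If $E_i$ holds and $E_{i+1}$ fails, then Lemma 4(i) shows that one of three events occurs.

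1. $P\xi(v_{i+1})\in\mathcal B(L_i,y_1,\dots,y_n)$. This set does not depend on $v_{i+1}$. By Lemma 3(ii) and (∗), the probability is at most $2K\gamma$.
2. $|\langle\xi(v_{i+1}),\xi(v_{i+2})\rangle|>\varepsilon_i$. By Markov's inequality, the probability is at most $\gamma$.
3. This inner product is at most $\varepsilon_i$ in absolute value, but $\mathrm{dist}(\xi(v_{i+2}),U)>\varepsilon_{i+1}$. By Lemma 4(ii) and (∗), the probability is at most $2rK/n\le\gamma$.

Hence $E_0,\dots,E_\ell$ all hold, except with probability $3K\ell\gamma$. Since $j_{\ell-1}=0$, the subspace $L:=L_{\ell-1}$ has dimension $r$, and $L_\ell=L^\perp$.

**From a subspace to a frame.** Suppose that $\|\Pi_L(u,0)\|<\tau$ for some unit $u\in\mathbb R^r$, chosen as a function of $L$. On $E_{\ell-1}$ we then have
$$|\langle u,\alpha_{v_\ell}\rangle|\le r\tau+\varepsilon_{\ell-1}\le\gamma/\Lambda.$$
By Lemma 3(i) and (∗), this happens with probability at most $2K\gamma$. The same argument applies to $L^\perp$ and the arm $v_{\ell+1}$.

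Outside these events, the restrictions of $P$ to $L$ and to $L^\perp$ have all singular values at least $\tau$. Both subspaces are therefore graphs over the first $r$ coordinates, of matrices with norm at most $1/\tau$. By orthogonality,
$$L=\{(v,Mv):v\in\mathbb R^r\},\qquad L^\perp=\{(v,-M^{-\top}v):v\in\mathbb R^r\}$$
for a frame $M$. The maps $(v,v')\mapsto v'-Mv$ and $(v,v')\mapsto v+M^\top v'$ vanish on $L$ and $L^\perp$ respectively, and have norm at most $2/\tau$. So $E_{\ell-1}$ gives $\|a_{v_\ell}-M\alpha_{v_\ell}\|\le\varepsilon_*$, and $E_\ell$ shows that $v_{\ell+1}$ is aligned with $M$.

The total failure probability is at most $(3\ell+4)K\gamma\le4Q\gamma=\theta^2$. For all $t$ outside a set of mass $\theta$, the failure probability given $v_\ell=t$ is at most $\theta$. For such a task, fix a realization of the earlier walk and of the samples for which this bound still holds. This defines $M_t$. By the Markov property, $v_{\ell+1}$ still has the law of $x_f(t,D)$.

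Finally, by Lemma 3(i), the tasks with $\|\alpha_t\|<\theta/\Lambda$ have mass at most $2\theta$. ∎

Lemma 5 does not use greediness. It holds for any rule that selects one arm from each decision set, with the on-policy error defined by that rule.

## C Greediness Forces a Common Frame

Two groups of tasks that play disjoint sets of arms could have unrelated frames. We show that greedy choices cannot sustain such a split.

**Lemma 6.** If a set of arms of $\nu$-mass at least $\theta$ is aligned with both $M$ and $M'$, then $\|M-M'\|\le\mathrm{poly}\cdot\varepsilon_*$.

*Proof.* On that set, $\|(M^{-\top}-M'^{-\top})\phi(x)\|\le2\varepsilon_*/\tau$. Let $u$ be a top right singular vector of $M^{-\top}-M'^{-\top}$. Since $\theta>2\gamma$, Lemma 3(i) gives an arm in the set with $|\langle u,\phi(x)\rangle|>\gamma/\Lambda$. Thus $\|M^{-1}-M'^{-1}\|\le2\Lambda\varepsilon_*/(\tau\gamma)$. Now use $M-M'=M(M'^{-1}-M^{-1})M'$. ∎

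**Lemma 7.** All typical tasks $t,t'$ satisfy $\|M_t-M_{t'}\|\le\mathrm{poly}\cdot\varepsilon_*$.

*Proof under Assumption 2(b).* Let $\mathcal A$ be the set of arms that are aligned with $M_{t'}$ and satisfy $f(t,x)\ge0$. Write $M_{t'}^{-1}a_t=\rho u$, with $\rho\ge0$ and $u$ a unit vector.

With probability at least $1/\Lambda-\theta$, all arms satisfy $\langle u,z_j\rangle\ge1/\Lambda$ and the choice $x$ of $t'$ is aligned with $M_{t'}$. In that case
$$f(t,x)=\rho\langle u,M_{t'}^\top\psi(x)\rangle\ge\rho(1/\Lambda-\varepsilon_*)\ge0.$$
So some position $k$ has $\mathbb P(x_k\in\mathcal A)\ge1/(2\Lambda K)$.

Apply the conditional part of (b) in the direction $-\alpha_t/\|\alpha_t\|$. With probability at least $1/(2\Lambda^2K)-\theta$, the following three statements hold together:

- $x_k\in\mathcal A$;
- every other arm has true reward at most $-\theta/\Lambda^2$ for task $t$;
- the choice of $t$ is aligned with $M_t$.

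The choice of $t$ has predicted reward at least $f(t,x_k)\ge0$. By (5), its true reward is at least $-2r\varepsilon_*>-\theta/\Lambda^2$. It must therefore be $x_k$. So $x_k$ is aligned with both frames with probability at least $K\theta$, and Lemma 6 applies. ∎

*Proof under Assumption 2(a).* Join two typical tasks by an edge if they choose the same position of a common random $D$ with probability at least $4\theta$. By Lemma 6, adjacent tasks have frames within $\mathrm{poly}\cdot\varepsilon_*$. There are two positions, so any three tasks contain an adjacent pair. If the graph is connected, its diameter is therefore at most $3$, and we are done.

Suppose that it is disconnected. It then consists of two cliques $G$ and $H$, say with $\mu(G)\ge1/3$. Tasks in different cliques agree with probability below $4\theta$. Hence tasks in the same clique agree with probability above $1-8\theta$.

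Fix $t_0\in G$ and $t_1\in H$, with frames $M$ and $M'$. For some $\varepsilon'=\mathrm{poly}\cdot\varepsilon_*$,
$$\|a_t-M\alpha_t\|\le\varepsilon'\ \ (t\in G),\qquad\|a_t-M'\alpha_t\|\le\varepsilon'\ \ (t\in H).$$
By Lemma 3(i), some $t\in G$ has $\|M\alpha_t\|\ge\|M\|/(6\Lambda)$. Since $\|a_t\|\le\sqrt r$, we get $\|M\|\le12\Lambda r=6Q$. This bound does not involve $\theta$.

**Constraints from one decision set.** Given $D$, let $x$ be the choice of $t_0$ and let $\tilde x$ be the other arm. Put
$$v_D=M^\top\big(\psi(x)-\psi(\tilde x)\big),\qquad v'_D=M'^\top\big(\psi(\tilde x)-\psi(x)\big).$$
Say that a task in $G$ *conforms* on $D$ if it chooses the position of $x$, and that a task in $H$ conforms if it chooses the other position. By greediness, conforming tasks satisfy
$$\langle\alpha_t,v_D\rangle\ge-2r\varepsilon'\ \ (t\in G),\qquad\langle\alpha_t,v'_D\rangle\ge-2r\varepsilon'\ \ (t\in H).\tag{6}$$

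Call $D$ *clean* if $x$ is aligned with $M$, $\tilde x$ is aligned with $M'$, and the typical tasks that do not conform have mass at most $80\theta$. The alignment conditions fail with probability at most $6\theta$. The last condition fails with probability at most $1/10$, by Markov's inequality. So $\mathbb P(D\text{ is clean})\ge3/4$.

Let $A=M^\top M'^{-\top}$. For clean $D$, up to errors of norm $\mathrm{poly}\cdot\varepsilon_*$,
$$v_D\approx\phi(x)-A\phi(\tilde x),\qquad v'_D\approx\phi(\tilde x)-A^{-1}\phi(x).$$
Fix a unit vector $u$. Its inner product with either right side equals one of two fixed linear forms in $(z_1,z_2)$, according to the position of $x$. Both forms have coefficient norm at least $1$. By Lemma 3(i), the inner product is at most $1/(10\Lambda)$ in absolute value with probability at most $1/4$.

It follows that there is a clean $D$ with $\|v_D\|,\|v'_D\|\ge1/(20\Lambda)$. Since $r\ge2$, we may next take $u\perp v_D$ and find a clean $D'$ with $|\langle u,v_{D'}\rangle|\ge1/(20\Lambda)$.

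**A wedge with too few tasks.** Let $b_1,b_2,b_3$ be the unit vectors along $v_D$, $v_{D'}$ and $v'_D$. Since $\|v_{D'}\|\le2\sqrt r\,\|M\|\le3Q^2$,
$$\|b_1-b_2\|\ge|\langle u,b_2\rangle|\ge2Q^{-5}.$$
Hence some $b\in\{b_1,b_2\}$ satisfies $\|b+b_3\|\ge Q^{-5}$. Put $w=Q^{-6}/2$ and
$$W=\{\alpha:\langle\alpha,b\rangle\le-w,\ \langle\alpha,b_3\rangle\le-w\}.$$
The point $-(b+b_3)/(2\Lambda\|b+b_3\|)$ has inner product $-\|b+b_3\|/(4\Lambda)\le-2w$ with both $b$ and $b_3$. So $W$ contains the disc of radius $w$ around this point, in a plane containing $b$ and $b_3$. Lemma 3(iii) gives $\mu(W)\ge Q^{-13}$.

On the other hand, (4) gives $40\Lambda r\varepsilon'<w$. By (6), no typical task that conforms on both $D$ and $D'$ lies in $W$. Therefore $\mu(W)\le163\theta<Q^{-13}$, a contradiction. ∎

## D Proof of Theorem 2

By Lemmas 5 and 7, there is one frame $M$ such that
$$\|a_t-M\alpha_t\|\le\varepsilon':=\mathrm{poly}\cdot\varepsilon_*\qquad\text{for all typical }t.$$
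Put $u(x)=M^\top\psi(x)-\phi(x)$, and note that $\|u(x)\|\le\mathrm{poly}$.

**Every arm is tested by many tasks.** We claim that, for every arm $x$ and every $y\in\mathbb R^r$, a set of typical tasks of mass at least $Q^{-3}$ satisfies
$$\langle a_t,y\rangle\ge0\ \ (\text{strictly if }y\ne0),\qquad|\Delta(t,x)|\ge Q^{-4}\|u(x)\|-r\varepsilon'.\tag{7}$$
Let $b$ be the unit vector along $M^\top y$, or any unit vector if $y=0$. The half-space $\langle\alpha,b\rangle\ge1/(2\Lambda)$ contains a disc of radius $1/(4\Lambda)$ centred at $3b/(4\Lambda)$. By Lemma 3(iii), it has mass at least $12Q^{-3}$. Typical tasks in it satisfy
$$\langle a_t,y\rangle\ge\|M^\top y\|\Big(\frac1{2\Lambda}-\frac{\varepsilon'}\tau\Big),$$
which gives the first part of (7). By Lemma 3(i), the tasks with $|\langle\alpha_t,u(x)\rangle|<Q^{-4}\|u(x)\|$ have mass at most $Q^{-3}$. Remove these and the atypical tasks. The second part of (7) now follows from (5).

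**All arms are accurate on average.** Fix a position $k$.

In case (a), condition on $(x_1,x_2)$ and apply the claim with $x=x_k$ and $y=\psi(x_k)-\psi(x_{3-k})$. If $y\ne0$, the tasks in the claim choose $x_k$. If $y=0$, they choose position $k$ with probability $1/2$.

In case (b), condition on $x_k$ and apply the claim with $x=x_k$ and $y=\psi(x_k)$. For each task in the claim, with conditional probability at least $1/\Lambda$, all other arms have true reward at most $-\theta/\Lambda^2$. The task then either chooses $x_k$, or chooses another arm with nonnegative predicted reward. In the latter case its error is at least $\theta/\Lambda^2\ge\|u(x_k)\|/\mathrm{poly}$.

In both cases, the conditional on-policy error is at least $\|u(x_k)\|/\mathrm{poly}-r\varepsilon'$. Taking expectations and summing over $k$ gives
$$\bar u:=\mathbb E\sum_k\|u(x_k)\|\le\mathrm{poly}\cdot(\varepsilon+\varepsilon').\tag{8}$$

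**All tasks are accurate on average.** For any task, typical or not, put $s_t=M^{-1}a_t-\alpha_t$. Then
$$\Delta(t,x)=\langle s_t,\phi(x)\rangle+\langle M^{-1}a_t,u(x)\rangle,\qquad\|M^{-1}a_t\|\le\mathrm{poly}.\tag{9}$$
By (2), $\|s_t\|\le8Q\,\mathbb E_D|\langle s_t,\phi(x_f(t,D))\rangle|$. Averaging over $t$ and using (9) gives $\mathbb E_t\|s_t\|\le\mathrm{poly}\cdot(\varepsilon+\bar u)$.

Applying (9) to all $K$ arms and then using (8), we obtain
$$\bar e(f)\le K\,\mathbb E_t\|s_t\|+\mathrm{poly}\cdot\bar u\le\mathrm{poly}\cdot\varepsilon_*=Q^{O(\log r)}\varepsilon.$$
Letting $\varepsilon$ decrease to $e(f)$ completes the proof. ∎
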